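\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Angle}{Angle}

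\title{The Price of Orthogonality in Reference-Guided\\ Principal Component Analysis with Fixed Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ grows and the sample size $n$ is fixed, reference directions can be used to improve the sample principal component (PC) subspace. We determine how much of this improvement can be passed on to individual components. Suppose there are $2\le m\le n-2$ spikes of order $p$, with absolutely continuous scores. Projecting the sample PC directions onto the Adaptive Reference-Guided (ARG) subspace of Yoon and Jung then improves every direction, and every principal angle of every group of directions, as soon as one reference is informative. We prove matching lower bounds in the Gaussian model, valid outside a set of parameters of vanishing prior probability. Call an estimator safe if its angles are asymptotically never larger than those of PCA. No safe estimator beats the projected one. Moreover, a safe \emph{orthonormal} estimator of $k\ge2$ directions can improve on PCA if and only if $\rho\ge k$, where $\rho$ is the rank of the alignment between the references and the PC subspace. For nearly equal spikes, a calibrated noise level and $n$ large relative to $m$, any orthonormal estimator, safe or not, improves on average at most a fraction $1/2+O(\sqrt{\rho/m})$ of the directions. This order is attained when the nonzero singular values of the alignment are bounded below. Finally, an example shows that ARG-PCA can turn an almost exact first direction into an almost orthogonal one when it is given a perfect reference.
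\end{abstract}

\section{Introduction}

In high-dimension, low-sample size (HDLSS) asymptotics, the number of variables $p$ tends to infinity and the number of observations $n$ does not. If $m$ eigenvalues of the covariance matrix are of order $p$, principal component analysis (PCA) is informative but inconsistent \citep{Jung2012}. Its error can be reduced with \emph{reference directions}, which are known vectors with an unknown alignment to the true PC subspace. For one spike this is done by James--Stein shrinkage of the leading eigenvector \citep{Goldberg2022,Shkolnik2022,Goldberg2023}, and \citet{Shkolnik2025} extended the shrinkage to several spikes. \citet{Yoon2024} derived the same subspace geometrically and named it the Adaptive Reference-Guided (ARG) estimator. They proved a strong, sample-by-sample guarantee: in the limit, no principal angle of ARG exceeds the corresponding angle of PCA. They also proposed ARG-PCA, which extracts orthonormal directions from the ARG subspace.

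The guarantee concerns only the span of all $m$ components. In applications one also wants the first direction, or the first two, and one usually wants them to be orthogonal. Here a second error appears. The sample directions are randomly rotated within the true PC subspace, and this rotation cannot be estimated \citep{Gurdogan2024,Bernstein2026}. \citet{Gurdogan2026} show that no measurable procedure recovers the eigenvectors. These results exclude consistency, but they leave room for improvement over PCA. When $n$ grows in proportion to $p$ and the spikes are distinct, the rotation disappears. In that regime, \citet{Seong2026} improve individual eigenvectors by augmented James--Stein shrinkage, and their improvement survives ordered orthogonalization. For fixed $n$, how far can the guarantee of Yoon and Jung be extended from the subspace to its components?

We answer this question by constructions and matching lower bounds. Let $\rho$ be the rank of the limiting matrix of inner products between the true PC directions and the references. Call an estimator \emph{safe} if it has the guarantee above, whatever the orientation of the true directions.

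First, it is not necessary to know the rotation. If $\rho\ge1$, projecting the sample directions onto the ARG subspace strictly reduces every principal angle of every group of components (Theorem~\ref{thm:projected}). No safe estimator does better (Theorem~\ref{thm:lower}(i)).

Second, orthogonality has an exact price. Suppose that mutually orthogonal safe estimators are required for two or more disjoint groups of components. Then a given group can be improved if and only if
\[
\rho>\text{the total number of components in the other groups}
\]
(Theorems~\ref{thm:orthogonal} and~\ref{thm:lower}(ii)). Thus one reference improves all $m$ directions, but $k$ orthonormal directions need $k$ references. With fewer, not one of them can be safely improved. In particular, if $0<\rho<m$, no orthonormal basis of the ARG subspace is safe. Proposition~\ref{prop:example} shows how badly the basis chosen by ARG-PCA can fail.

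Third, the obstruction need not come from rare samples. Take nearly equal spikes, noise comparable to the signal, and $n$ large relative to $m$. For every orthonormal estimator, the expected number of improved directions minus the expected number of harmed directions is then $O(\sqrt{m\rho})$. This order is attained when the nonzero singular values of the alignment are bounded below (Theorem~\ref{thm:sqrt}). Without orthogonality the same quantity can be $m$.

The constructions hold under the general assumptions of Section~\ref{sec:limits} and use no unknown parameter other than $m$. The lower bounds hold in the Gaussian submodel under an invariant prior. They cover all measurable estimators, including those that know the population eigenvalues.

\section{Limiting geometry of the signal subspace}\label{sec:limits}

Let $X=[X_1,\dots,X_n]$ be the $p\times n$ data matrix. The true PC directions are the orthonormal columns of $U=[u_1,\dots,u_m]$. Only the span of the references matters, so we take them to be the orthonormal columns of a known $p\times r$ matrix $V$. The integers $n,m,r$ are fixed, and $2\le m\le n-2$.

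\begin{Assumption}\label{as:model}
$X=\mu1_n^\top+\sqrt p\,UW^\top+E$, where $\mu\in\Real^p$ is arbitrary and the $n\times m$ score matrix $W$ has a density and does not depend on $p$. For some $\tau^2>0$, we have $E^\top E/p\to\tau^2I_n$ and $[U,V]^\top E/\sqrt p\to0$ in probability.
\end{Assumption}

\begin{Assumption}\label{as:ref}
$U^\top V$ converges to an $m\times r$ matrix $A$. We write $\rho=\rank A$.
\end{Assumption}

These are the features of the spiked model with mixing scores in \citet{Yoon2024} that we need.

Let $S$ be the centered sample covariance matrix with divisor $n$. Denote its ordered eigenpairs by $(\hat\lambda_j,\hat u_j)$, with the signs of the $\hat u_j$ set by independent coin tosses. Put $\hat U=[\hat u_1,\dots,\hat u_m]$, let $\tilde\lambda$ be the mean of $\hat\lambda_{m+1},\dots,\hat\lambda_{n-1}$, and define
\[
\hat C=\diag\big((1-\tilde\lambda/\hat\lambda_j)^{1/2}\big)_{j\le m},\qquad
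\hat B=\hat C^{-1}\hat U^\top V,\qquad \hat R=U^\top\hat U\hat C^{-1}.
\]
The first two are statistics, while $\hat R$ is not. Following Yoon and Jung, the \emph{signal subspace} is $\cS=\spn(\hat U,V)$. Their negatively ridged discriminant vectors are the columns of $D=V-\hat U\hat C^{-1}\hat B$, and the ARG subspace is the orthogonal complement of $\cD=\spn(D)$ in $\cS$. With $P_\cT$ denoting orthogonal projection onto $\cT$, the projection onto the ARG subspace is
\[
\Pi=P_\cS-P_\cD .
\]

To describe the limits, write $\Omega=W^\top(I_n-1_n1_n^\top/n)W=R\Phi R^\top$. Here $\Phi=\diag(\phi_1>\dots>\phi_m)$, and $R$ is orthogonal with random column signs. Set
\begin{gather*}
C=\diag(c_j),\qquad c_j=\{\phi_j/(\phi_j+\tau^2)\}^{1/2},\qquad B=R^\top A,\\
\Delta=(I-C^2)B(I-B^\top C^2B)^{-1}B^\top(I-C^2),\qquad K=C^2+\Delta .
\end{gather*}
The inverse exists because $\norm B\le1$ and $0<c_j<1$. Since $\Omega$ has a density, the law of $(R,C)$ is absolutely continuous with respect to the product of Haar and Lebesgue measure. We use $\Rightarrow$ for convergence in distribution, and $o_P(1)$ refers to the operator norm. Every inverse below exists with probability tending to one. When one does not, our estimators are defined to be those of PCA.

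Part (i) of the next lemma is due to \citet{Jung2012} and \citet{Chang2021}. The first claim of (iii) is Theorem~4 of \citet{Yoon2024}. We include the short proof.

\begin{lem}\label{lem:limits}
Under Assumptions~\ref{as:model}--\ref{as:ref}, the following hold jointly as $p\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $(\hat R,\hat C,\hat B)\Rightarrow(R,C,B)$, and $n\hat\lambda_j/p\Rightarrow\phi_j+\tau^2$ for $j\le m$. For $m<j<n$, we have $n\hat\lambda_j/p\Rightarrow\tau^2$, and $U^\top\hat u_j$ and $P_\cS\hat u_j$ are $o_P(1)$.
\item There is an $m\times p$ statistic $\hat G$ with $U^\top P_\cS=\hat R\hat G+o_P(1)$ and $\hat G\hat G^\top\Rightarrow K$. In particular, $K\preceq I$.
\item $U^\top P_\cD=o_P(1)$, $U^\top\Pi\hat U\Rightarrow RC$, and $\hat U^\top\Pi\hat U\Rightarrow CK^{-1}C=I-\Gamma$, where
\[
\Gamma=(C^{-1}-C)B\{I+B^\top(C^{-2}-2I)B\}^{-1}B^\top(C^{-1}-C).
\]
\end{enumerate}
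\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
Let the columns of $H$ be an orthonormal basis of $1_n^\perp$, and let $F=H^\top W$. In probability,
\[
H^\top X^\top XH/p\to FF^\top+\tau^2I,\qquad U^\top XH/\sqrt p\to F^\top,\qquad V^\top XH/\sqrt p\to A^\top F^\top .
\]
The first limit has simple eigenvalues $\phi_j+\tau^2$ with eigenvectors $FRe_j/\sqrt{\phi_j}$, and the eigenvalue $\tau^2$ on $\ker F^\top$. Also, $\hat u_j=XH\hat f_j/(n\hat\lambda_j)^{1/2}$, where $\hat f_j$ is a unit eigenvector of $H^\top X^\top XH$. This gives the limits of the eigenvalues and of $(\hat R,\hat C,\hat B)$, and shows that $[U,V]^\top\hat u_j=o_P(1)$ for $j>m$.

Let $\tilde V=V-\hat U\hat C\hat B$. Then $P_\cS=\hat U\hat U^\top+\tilde V(\tilde V^\top\tilde V)^{-1}\tilde V^\top$ and $\tilde V^\top\tilde V\Rightarrow I-B^\top C^2B\succ0$, which completes (i). Since $U^\top V=\hat R\hat B+o_P(1)$, we have $U^\top\tilde V=\hat R(I-\hat C^2)\hat B+o_P(1)$. So (ii) holds with
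\[
\hat G=\hat C\hat U^\top+(I-\hat C^2)\hat B(\tilde V^\top\tilde V)^{-1}\tilde V^\top .
\]

Next, $U^\top D=U^\top V-\hat R\hat B=o_P(1)$. The orthogonal decomposition $D=\tilde V-\hat U(\hat C^{-1}-\hat C)\hat B$ gives $D^\top D\succeq\tilde V^\top\tilde V$, and hence the first two claims of (iii). It also gives $\hat U^\top P_\cD\hat U\Rightarrow\Gamma$. Finally, $\Pi$ has rank $m$, so
$\hat U^\top\Pi\hat U=\hat U^\top\Pi U(U^\top\Pi U)^{-1}U^\top\Pi\hat U\Rightarrow CK^{-1}C$.
\end{proof}

For $J\subset\{1,\dots,m\}$, let $\cU_J=\spn(u_j:j\in J)$ and $\hat\cU_J=\spn(\hat u_j:j\in J)$. Let $\Real^J\subset\Real^m$ be the coordinate subspace, $P_J$ the projection onto it, and $M_{JJ}$ the principal submatrix of a matrix $M$. If $\dim\cT=|J|$, the squared cosines of the principal angles $\theta_i(\cT,\cU_J)$ are the ordered eigenvalues of $(U^\top P_\cT U)_{JJ}$.

We will use the \emph{shorted operator} \citep{Anderson1971,Anderson1975}. For $M\succeq0$, there is a largest matrix $M_{[J]}$ among those $T$ with $0\preceq T\preceq M$ and $\range T\subset\Real^J$. It satisfies
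\begin{equation}\label{eq:short}
x^\top M_{[J]}x=\min_{z\in\Real^{J^c}}(x+z)^\top M(x+z),\qquad \range M_{[J]}=\range M\cap\Real^J .
\end{equation}
Its nonzero block is a Schur complement, equal to $\{(M^{-1})_{JJ}\}^{-1}$ when $M\succ0$. Note that $C^2_{[J]}=C^2P_J$. Define
\[
\Delta^J=K_{[J]}-C^2_{[J]} .
\]
For $x\in\Real^J$, \eqref{eq:short} gives $x^\top\Delta^Jx=\min_{z\in\Real^{J^c}}\{z^\top C^2z+(x+z)^\top\Delta(x+z)\}$. This vanishes exactly when $\Delta x=0$. Therefore
\begin{equation}\label{eq:range}
\Delta^J\succeq0,\qquad \range\Delta^J=P_J\range\Delta=P_J(I-C^2)\range B .
\end{equation}
The matrix $\Delta^J$ will be the total gain available to the components in $J$. The next lemma says when part of it can be given to a subgroup $J'$ alone.

\begin{lem}\label{lem:generic}
Let $\emptyset\ne J'\subset J$, $J''=J\setminus J'$ and $\mathcal R=\range\Delta^J\cap\Real^{J'}$. The following hold almost surely.
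\begin{enumerate}[label=(\roman*)]
\item If $\rho\le|J''|$, then $\mathcal R=\{0\}$.
\item If $\rho>|J''|$, then $(\Delta^J)_{J''J''}$ is nonsingular (or empty). Moreover, for every $Z\succeq0$ with range $\mathcal R$, each ordered eigenvalue of $\{R(C^2_{[J']}+Z)R^\top\}_{J'J'}$ is strictly larger than that of $(RC^2_{[J']}R^\top)_{J'J'}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
By absolute continuity, we may assume that $R$ is Haar distributed and that $(c_1,\dots,c_m)$ is independent of $R$ and has a density. Then $\range B$ is a uniform $\rho$-dimensional subspace, so the rows of $B$ in $J''$ have rank $\min(\rho,|J''|)$. By \eqref{eq:range}, $\mathcal R$ consists of the vectors $P_J(I-C^2)Bt$ with $P_{J''}Bt=0$. This proves (i). In case (ii) those rows are independent, so $\Delta x\ne0$ for all nonzero $x\in\Real^{J''}$. This proves the nonsingularity.

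For the last claim, choose a unit vector $a\in\range A$ orthogonal to the columns of $R$ in $J''$, as a measurable function of those columns. Any other column is conditionally uniform on the unit sphere of a subspace containing $a$. Hence $b=(R^\top a)_{J'}\ne0$ almost surely. The matrix $R_0=R_{J'J'}$ is also almost surely invertible. With $N=(C^2)_{J'J'}$, put
\[
M=R_0NR_0^\top,\qquad g=R_0(I-N)b .
\]
The vector $(I-N)b$, padded with zeros, lies in $\mathcal R$. It therefore suffices to show that every eigenvalue of $M+\eps gg^\top$ is larger than that of $M$, for all $\eps>0$.

We claim that $\det[g,Mg,\dots,M^{d-1}g]\ne0$ almost surely, where $d=|J'|$. Multiply the block of columns of $R$ in $J'$ on the right by an independent Haar matrix $O$. This preserves the law of $(R,C)$ and does not change $a$. Its effect on $(M,g)$ is to replace $N$ by $ONO^\top$, which, given $R$, has a density on the symmetric matrices. The determinant is a polynomial in this matrix, so we need only show that the polynomial is not zero. Choose a symmetric $M_0$ for which $R_0b$ is a cyclic vector. The polynomial is then nonzero at $N=tR_0^{-1}M_0R_0^{-\top}$ for small $t\neq0$, and the claim follows.

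Thus no eigenvector of $M$ is orthogonal to $g$. Suppose that $M\eta=\lambda\eta$ and $(M+\eps gg^\top)\xi=\lambda\xi$ with $\eta,\xi\ne0$. Then $(\eta^\top g)(g^\top\xi)=0$, so $\eta$ or $\xi$ would be such an eigenvector. The two matrices therefore share no eigenvalue, and Weyl's inequalities are strict.
\end{proof}

\section{Estimators of individual components}

\subsection{Projected PC directions}

We define the \emph{projected PC directions} and their spans by
\[
\check u_j=\Pi\hat u_j/\norm{\Pi\hat u_j},\qquad \check\cU_J=\spn(\check u_j:j\in J).
\]
The projection removes from $\hat u_j$ a vector of $\cD$, and $\cD$ is asymptotically orthogonal to the whole PC subspace. Normalization then multiplies all the inner products $u_i^\top\hat u_j$ by one factor, which is at least one. This helps regardless of the value of $R$.

\subsection{The two-spike, single-reference case}

The conflict with orthogonality is already visible for $m=2$ and $r=1$. Let $d$ be a unit vector spanning $\cD$, and suppose that $\gamma_j=d^\top\hat u_j\ne0$ for $j=1,2$. An estimator that rescales the inner products as above has the form $q_j=\beta_j\Pi\hat u_j+\nu_j$, with $\beta_j\ge1$ and $\Pi\nu_j=0$. If $\norm{q_j}=1$, then $\norm{\nu_j}^2=1-\beta_j^2(1-\gamma_j^2)\le\gamma_j^2$. If also $q_1\perp q_2$, then
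\[
\beta_1\beta_2|\gamma_1\gamma_2|=|\nu_1^\top\nu_2|\le|\gamma_1\gamma_2| .
\]
So $\beta_1=\beta_2=1$, and nothing is gained. Section~\ref{sec:lower} turns this observation into a theorem about all estimators.

ARG-PCA \citep[Appendix~S3]{Yoon2024} keeps orthogonality by using the eigenvectors of $\Pi S\Pi$. Let $q_1^{ARG}$ be the leading one. A good reference removes noise from the variance of its own component only, and this can reverse the order of the components.

\begin{prop}\label{prop:example}
For every $\eta>0$ there is a Gaussian model with fixed $n$, two distinct spikes and the single reference $V=u_1$, in which
\[
\liminf_{p\to\infty}\PP\big(\Angle(\hat u_1,u_1)<\eta,\ \Angle(q_1^{ARG},u_1)>\pi/2-\eta\big)\ge1-\eta .
\]
\end{prop}

Here and below, angles between vectors are the angles in $[0,\pi/2]$ between their spans.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
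Let the covariance be $p\{(1+\delta/2)u_1u_1^\top+u_2u_2^\top\}+\delta nI_p$, where $\delta>0$. Put $\Xi=\Pi\hat U\diag(\hat\lambda_j/p)^{1/2}$. By Lemma~\ref{lem:limits},
\[
\Pi S\Pi/p=\Xi\Xi^\top+o_P(1),\qquad \Xi^\top\Xi\Rightarrow\Phi^{1/2}K^{-1}\Phi^{1/2}/n,\qquad U^\top\Xi\Rightarrow R(\Phi/n)^{1/2}.
\]
Now let $n\to\infty$ in these limits. In probability, $\Phi/n\to\diag(1+\delta/2,1)$, and $R\to I$ and $B\to e_1$ up to signs. Hence $K\to\diag(1,1/(1+\delta))$, and the limit of $\Xi^\top\Xi$ tends to $\diag(1+\delta/2,1+\delta)$. The leading eigenvector of this matrix is $e_2$. So $q_1^{ARG}$ becomes parallel to $\Xi e_2$, whose inner product with $u_1$ tends to zero. Meanwhile $\sin^2\Angle(\hat u_1,u_1)$ tends to $\delta/(1+3\delta/2)$. Choose $\delta$ small and then $n$ large.
\end{proof}

\subsection{The general case}

The guarantee we wish to extend is the following property of an estimator $\cT$ of $\cU_J$:
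\begin{equation}\label{eq:safe}
\PP\big(\theta_i(\cT,\cU_J)>\theta_i(\hat\cU_J,\cU_J)+\eps\big)\to0\qquad\text{for all }\eps>0,\ i\le|J| .
\end{equation}
We say that $\cT$ \emph{strictly improves} on PCA if $\PP(\theta_i(\cT,\cU_J)<\theta_i(\hat\cU_J,\cU_J))\to1$ for all $i\le|J|$.

\begin{thm}\label{thm:projected}
Suppose Assumptions~\ref{as:model}--\ref{as:ref} hold, and let $J\ne\emptyset$. Then, jointly,
\[
U^\top P_{\check\cU_J}U\Rightarrow RK_{[J]}R^\top,\qquad U^\top P_{\hat\cU_J}U\Rightarrow RC^2_{[J]}R^\top .
\]
The estimator $\check\cU_J$ satisfies \eqref{eq:safe}, and it strictly improves on PCA whenever $A\ne0$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:projected}]
The columns of $\Pi\hat U\hat C^{-1}$ in $J$ span $\check\cU_J$. By Lemma~\ref{lem:limits}(iii), their Gram matrix converges to $(K^{-1})_{JJ}$, and their images under $U^\top$ converge to the columns of $R$ in $J$. This gives the first limit, and Lemma~\ref{lem:limits}(i) gives the second. Property \eqref{eq:safe} follows from $\Delta^J\succeq0$. Strict improvement follows from Lemma~\ref{lem:generic}(ii) with $J'=J$ and $Z=\Delta^J$.
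\end{proof}

For $J=\{1,\dots,m\}$, the estimator is ARG itself. Even in that case the theorem strengthens Theorem~7 of \citet{Yoon2024}, whose proof of strict improvement uses $\rho=m$.

We next construct orthogonal estimators. Let $J_1,\dots,J_L$ be disjoint nonempty groups with $L\ge2$. Put $J=\bigcup_lJ_l$, $k=|J|$ and $k_l=|J_l|$.

\begin{thm}\label{thm:orthogonal}
There are mutually orthogonal estimators $\cT_1,\dots,\cT_L$ of $\cU_{J_1},\dots,\cU_{J_L}$, computed from $X$, $V$ and $m$, with the following properties under Assumptions~\ref{as:model}--\ref{as:ref}. Every $\cT_l$ satisfies \eqref{eq:safe}, and every $\cT_l$ with $\rho>k-k_l$ strictly improves on PCA.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:orthogonal}]
Let $\hat K=\hat C(\hat U^\top\Pi\hat U)^{-1}\hat C$, so that $\hat K\Rightarrow K$. Since $\hat U^\top\Pi\hat U=I-\hat U^\top P_\cD\hat U$, the matrix $\hat K-\hat C^2$ is positive semidefinite of rank at most $r$. By the argument for \eqref{eq:range}, so is $\hat\Delta^J=\hat K_{[J]}-\hat C^2_{[J]}$. With $J_l''=J\setminus J_l$, define
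\[
\hat Z_l=\min\{1,\det(\hat\Delta^J)_{J_l''J_l''}\}\,(\hat\Delta^J)_{[J_l]},\qquad
\hat T=\hat C^2_{[J]}+\frac1L\sum_{l=1}^L\hat Z_l .
\]
Then $\hat T$ is block diagonal and $\hat C^2_{[J]}\preceq\hat T\preceq\hat K_{[J]}$. The matrix $\hat Z_l$ is a continuous function of $\hat\Delta^J$. Indeed, the shorted operator is a Schur complement where the determinant is positive, and it stays bounded where the determinant vanishes. Hence $\hat Z_l\Rightarrow Z_l$ and $\hat T\Rightarrow T$, defined by the same formulas without hats.

Let $Q'$ consist of the columns of $\Pi\hat U\hat C^{-1}\hat T^{1/2}$ in $J$. Then
\[
I_k-Q'^\top Q'=I_k-\hat T_{JJ}^{1/2}\{(\hat K_{[J]})_{JJ}\}^{-1}\hat T_{JJ}^{1/2}\succeq0 .
\]
This matrix has the same rank as $\hat K_{[J]}-\hat T$, which is at most $r=\dim\cD$. We can therefore choose, measurably, a matrix $Q''$ with columns in $\cD$ and $Q''^\top Q''=I_k-Q'^\top Q'$. The columns of $Q=Q'+Q''$ are orthonormal. Let $\cT_l$ be the span of those indexed by $J_l$. By Lemma~\ref{lem:limits}(iii),
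\[
U^\top P_{\cT_l}U\Rightarrow R(C^2_{[J_l]}+Z_l/L)R^\top .
\]
Since $Z_l\succeq0$, \eqref{eq:safe} holds. If $\rho>k-k_l$, the limiting determinant is positive by Lemma~\ref{lem:generic}(ii). Then $\range Z_l=\range\Delta^J\cap\Real^{J_l}$ by \eqref{eq:short}, and the same lemma gives strict improvement.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Reduction to a problem of fixed dimension}

Fix $\tau^2>0$, $\Lambda=\diag(\sigma_1^2\ge\dots\ge\sigma_m^2)\succ0$, and an $m\times r$ matrix $A$ of rank $\rho$ with $\norm A\le1$. In this section the observations are independent $N_p(\mu,\,pU\Lambda U^\top+\tau^2I_p)$ vectors. The unknown parameters are $\mu\in\Real^p$ and
\[
U\in\Theta_p=\{U:\ U^\top U=I_m,\ U^\top V=OA\text{ for some orthogonal }O\}.
\]
Thus the angles between the references and the PC subspace are known, but the orientation of the components within that subspace is not. Assumption~\ref{as:model} holds, with independent $N_m(0,\Lambda)$ rows in $W$ and independent $N(0,\tau^2)$ entries in $E$. An \emph{estimator} is any sequence of measurable, possibly randomized, functions of $X$. It may depend on $V,A,\Lambda$ and $\tau^2$.

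\begin{defn*}
A $|J|$-dimensional estimator of $\cU_J$ is \emph{safe} if \eqref{eq:safe} holds along every sequence of parameters $(\mu,U)\in\Real^p\times\Theta_p$.
\end{defn*}

Equivalently, \eqref{eq:safe} holds uniformly in the parameters. The estimators of Theorems~\ref{thm:projected} and~\ref{thm:orthogonal} are safe, as one sees by passing to subsequences along which $U^\top V$ converges.

No lower bound can hold at every parameter, since an estimator may guess an additional reference and be right. We therefore use a prior. Fix $U_0\in\Theta_p$ with $U_0^\top V=A$, and let
\[
U=O_1U_0O_2^\top,\qquad \mu\sim N_p(0,pI_p).
\]
Here $O_1$ is Haar distributed among the orthogonal maps fixing $V$, $O_2$ is a Haar $m\times m$ matrix, and $O_1,O_2,\mu$ are independent. Write $\bar\PP_\Lambda$ for the joint law of $(\mu,U,W,E)$ and any randomization, and $\bar\EE_\Lambda$ for its expectation. An event whose $\bar\PP_\Lambda$-probability tends to zero has vanishing probability at all parameters outside a set of vanishing prior mass.

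Changing $\Lambda$ changes only the law of $W$, and by a positive density ratio that does not depend on $p$. Consequently,
\begin{equation}\label{eq:contiguity}
\bar\PP_\Lambda\text{ and }\bar\PP_I\text{ are mutually contiguous},\qquad
\lim_{\Lambda\to I}\ \sup_p\norm{\bar\PP_\Lambda-\bar\PP_I}_{TV}=0 .
\end{equation}
This lets us work with $\Lambda=I$, where the data carry no information on the orientation.

\begin{lem}\label{lem:reduction}
Let $Q$ be any $p\times k$ estimator with orthonormal columns. Under $\bar\PP_I$, every subsequence has a further subsequence along which $U^\top Q\Rightarrow RY$, jointly with the limits of Lemma~\ref{lem:limits} and Theorem~\ref{thm:projected}, where:
\begin{enumerate}[label=(\roman*)]
\item the $m\times k$ random matrix $Y$ satisfies $YY^\top\preceq K$;
\item $R$ is Haar distributed and independent of $(C,B,Y)$;
\item $B$ is independent of $C$ and distributed as $O_2A$.
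\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The proof of Lemma~\ref{lem:limits} applies with $A$ replaced by $U^\top V=O_2A$. Since $O_2$ is independent of $W$, the matrix $B=R^\top O_2A$ satisfies (iii).

Let $\mathcal X=\spn(X,V)$. With $\mu$ integrated out, the density of $X$ given $U$ is unchanged when one orthogonal map is applied to both. So the posterior of $U$ is invariant under the orthogonal maps that fix $\mathcal X$ pointwise. It follows that
\[
\bar\EE_I\norm{U^\top(I-P_{\mathcal X})Q}_F^2\le mk/(p-n-r).
\]
The space $\mathcal X$ is spanned by $\cS$ and the vectors $\hat u_{m+1},\dots,\hat u_{n-1},\bar X/\norm{\bar X}$. The last of these equals $\mu/\norm\mu+o_P(1)$, and $\mu/\norm\mu$ is uniform and independent of $U$ and of the centered data. With Lemma~\ref{lem:limits}(i), this shows that the listed vectors are asymptotically orthonormal and asymptotically orthogonal to both $\cS$ and $U$. Hence $U^\top(P_{\mathcal X}-P_\cS)=o_P(1)$. Lemma~\ref{lem:limits}(ii) now gives
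\[
U^\top Q=\hat R\hat Y+o_P(1),\qquad \hat Y=\hat GQ,\qquad \hat Y\hat Y^\top\preceq\hat G\hat G^\top .
\]
By tightness, $(\hat R,\hat C,\hat B,\hat Y)\Rightarrow(R,C,B,Y)$ along a further subsequence, and (i) holds. The other limits are functions of $(R,C,B)$, so the convergence is joint.

Finally, under $\bar\PP_I$, the pairs $(UO,X)$ and $(U,X)$ have the same law for every orthogonal $O$. Replacing $U$ by $UO$ turns $\hat R$ into $O^\top\hat R$ and leaves the statistics $\hat C,\hat B,\hat Y$ unchanged. So $(O^\top R,C,B,Y)$ has the law of $(R,C,B,Y)$. Averaging over a Haar distributed $O$ proves (ii).
\end{proof}

\subsection{Safe estimators}

A safe estimator must match PCA for every value of $R$ without knowing which value occurred. This is very restrictive, even if only the largest principal angle is considered.

\begin{lem}\label{lem:rigid}
Let $1\le d=|J|<m$. Let $T,T_0\succeq0$ be $m\times m$ matrices with $\rank T\le d$ and $\range T_0=\Real^J$. Suppose that $\lambda_{\min}(Z^\top TZ)\ge\lambda_{\min}(Z^\top T_0Z)$ for every $m\times d$ matrix $Z$ with orthonormal columns. Then $\range T=\Real^J$ and $T\succeq T_0$.
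\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For a unit vector $z$ with $P_Jz\ne0$, let $Z$ consist of $z$ followed by an orthonormal basis of $\Real^J\cap z^\perp$. The rows of $Z$ in $J$ form an invertible matrix $Z_J$, so $Z^\top T_0Z\succ0$. The hypothesis then gives $Tz\ne0$. Thus $\ker T\subset\Real^{J^c}$, and the rank bound forces $\range T=\Real^J$.

Now take $z=\eps w+(1-\eps^2)^{1/2}e_j$, where $w\in\Real^J$ is a unit vector and $j\notin J$. As $\eps\downarrow0$, we have $\eps Z_J^{-1}\to e_1w^\top$, with $w$ regarded as a $d$-vector. Therefore
\[
\eps^2/\lambda_{\min}(Z^\top TZ)=\eps^2\norm{Z_J^{-1}(T_{JJ})^{-1}Z_J^{-\top}}\to w^\top(T_{JJ})^{-1}w,
\]
and likewise for $T_0$. Hence $(T_{JJ})^{-1}\preceq\{(T_0)_{JJ}\}^{-1}$, which means that $T\succeq T_0$.
\end{proof}

We can now show that Theorem~\ref{thm:projected} gives the best safe estimator and that the threshold in Theorem~\ref{thm:orthogonal} is exact.

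\begin{thm}\label{thm:lower}
In the Gaussian model above, the following hold for all $\Lambda$, $\tau^2$, $A$ and $n\ge m+2$.
\begin{enumerate}[label=(\roman*)]
\item If $\cT$ is a safe estimator of $\cU_J$, then for all $\eps>0$ and $i\le|J|$,
\[
\bar\PP_\Lambda\big(\theta_i(\cT,\cU_J)\le\theta_i(\check\cU_J,\cU_J)-\eps\big)\to0 .
\]
\item Let $\cT_1,\dots,\cT_L$, $L\ge2$, be mutually orthogonal safe estimators for disjoint groups $J_1,\dots,J_L$. If $\rho\le k-k_l$, then
\[
U^\top(P_{\cT_l}-P_{\hat\cU_{J_l}})U\to0\quad\text{in }\bar\PP_\Lambda\text{-probability}.
\]
In particular, every principal angle of $\cT_l$ is asymptotically equal to that of PCA.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Safety implies \eqref{eq:safe} under $\bar\PP_\Lambda$. By \eqref{eq:contiguity}, we may pass to $\bar\PP_I$ in both this hypothesis and the conclusions. It suffices to argue along the subsequences of Lemma~\ref{lem:reduction}.

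(i) Apply Lemma~\ref{lem:reduction} to an orthonormal basis of $\cT$. Then $U^\top P_\cT U\Rightarrow RTR^\top$, where $T=YY^\top\preceq K$. By \eqref{eq:safe} and the portmanteau theorem, almost surely
\[
\lambda_{\min}\{(RTR^\top)_{JJ}\}\ge\lambda_{\min}\{(RC^2_{[J]}R^\top)_{JJ}\}.
\]
The matrix $R$ is Haar distributed and independent of $(T,C)$. By Fubini's theorem and continuity, the inequality therefore holds for all orthogonal $R$, for almost every $(T,C)$. If $|J|<m$, Lemma~\ref{lem:rigid} gives
\begin{equation}\label{eq:rigid}
\range T=\Real^J,\qquad T\succeq C^2_{[J]} .
\end{equation}
If $|J|=m$, then $\range T\subset\Real^J$ holds trivially. In both cases, maximality of the shorted operator gives $T\preceq K_{[J]}$. By Theorem~\ref{thm:projected} and Weyl's inequalities, no limiting angle of $\cT$ is smaller than that of $\check\cU_J$. The portmanteau theorem completes the proof.

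(ii) Apply Lemma~\ref{lem:reduction} to the concatenation of orthonormal bases of the $\cT_l$. Then $U^\top P_{\cT_l}U\Rightarrow RT_lR^\top$, with $\sum_lT_l\preceq K$. Each $T_l$ satisfies \eqref{eq:rigid} for its own group. The sum has range $\Real^J$, where $J=\bigcup_lJ_l$, so it is at most $K_{[J]}$. Subtracting $C^2_{[J]}$ yields
\[
\sum_{l=1}^L(T_l-C^2_{[J_l]})\preceq\Delta^J .
\]
All the terms are positive semidefinite, so the $l$th term has its range in $\range\Delta^J\cap\Real^{J_l}$. If $\rho\le k-k_l$, this space is $\{0\}$ by Lemma~\ref{lem:generic}(i), applied conditionally on $O_2$. Hence $T_l=C^2_{[J_l]}$.
\end{proof}

When the groups are singletons, the threshold is $\rho\ge k$. Suppose that $k=m$ and $0<\rho<m$. Summing (ii) over $l$ shows that a safe orthonormal estimator gives up the improvement of the \emph{subspace} as well. Since $U^\top(\Pi-\hat U\hat U^\top)U\Rightarrow R\Delta R^\top\ne0$, no orthonormal basis of the ARG subspace can then be safe.

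\subsection{Arbitrary orthonormal estimators}

Theorem~\ref{thm:lower} does not say how often an unsafe estimator loses to PCA. To quantify this, we count wins and losses, in the spirit of \citet{Pitman1937}. For estimators $q_1,\dots,q_m$, let
\begin{align*}
N^+_\eps&=\#\{j:\Angle(q_j,u_j)\le\Angle(\hat u_j,u_j)-\eps\},\\
N^-&=\#\{j:\Angle(q_j,u_j)>\Angle(\hat u_j,u_j)\}.
\end{align*}
If $A\ne0$, the projected directions have $\lim_{\eps\downarrow0}\liminf_p\bar\EE_\Lambda(N^+_\eps-N^-)=m$, by Theorem~\ref{thm:projected} and Lemma~\ref{lem:generic}(ii).

We need an inequality for matrices whose quadratic form is nonpositive on a large subspace. For a subspace $\cG\subset\Real^m$, let $h_j$ be the orthogonal projection of $e_j$ onto $P_{\{1,\dots,j\}}\cG$. Define $\lev(\cG)$ as the maximum of $\sum_j\norm{h_j}$ over all orderings of the $m$ coordinates. Write $x_+=\max(x,0)$ and $0/0=0$.

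\begin{lem}\label{lem:lev}
Let $\cG$ be a subspace of $\Real^m$.
\begin{enumerate}[label=(\roman*)]
\item If an $m\times m$ matrix $M$, not necessarily symmetric, satisfies $w^\top Mw\le0$ for all $w\perp\cG$, then $\sum_j(M_{jj})_+/\norm{Me_j}\le3\lev(\cG)$.
\item If $\beta_1,\dots,\beta_m>0$, then $\lev(\diag(\beta)\cG)\le(\max_j\beta_j/\min_j\beta_j)\lev(\cG)$.
\item If $\cG$ is uniformly distributed with dimension $\rho\geq1$, then $\EE\lev(\cG)\le\kappa\sqrt{m\rho}$ for a universal constant $\kappa$.
\end{enumerate}
\end{lem}

The proof is in Appendix~S1. In the next theorem the noise level is $\tau^2=n$, so that about half of the squared length of each $\hat u_j$ lies in the PC subspace.

\begin{thm}\label{thm:sqrt}
There are universal constants $\kappa_1,\kappa_2>0$ and integers $n_0(m)$ with the following property. In the Gaussian model, let $n\ge n_0(m)$, $\tau^2=n$ and $A\ne0$. Then, for all $\Lambda$ in a neighborhood of $I_m$ that depends only on $n$, $m$ and $A$:
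\begin{enumerate}[label=(\roman*)]
\item every orthonormal estimator $(q_1,\dots,q_m)$ satisfies, for all $\eps>0$,
\[
\limsup_{p\to\infty}\bar\EE_\Lambda(N^+_\eps-N^-)\le\kappa_1\sqrt{m\rho};
\]
\item the Gram--Schmidt orthonormalization of $\check u_1,\dots,\check u_m$ satisfies
\[
\lim_{\eps\downarrow0}\liminf_{p\to\infty}\bar\EE_\Lambda(N^+_\eps-N^-)\ge\kappa_2\sqrt m\,\norm A_F .
\]
\end{enumerate}
\end{thm}

The two bounds have the same order when the nonzero singular values of $A$ are bounded below. Since $N^+_\eps+N^-\le m$, part (i) limits the expected fraction of improved directions to $1/2+(\kappa_1/2)\sqrt{\rho/m}$.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Since $|N_\eps^+-N^-|\le m$, by \eqref{eq:contiguity} it is enough to treat $\Lambda=I$. Then $\Omega$ is a standard Wishart matrix with $n-1$ degrees of freedom, and $c_j^2=\phi_j/(\phi_j+n)$. Choose $n_0(m)\ge m+2$ so that, for $n\ge n_0(m)$, the event
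\[
\mathcal E=\{|c_j^2-1/2|\le1/(6m)\text{ for all }j\}
\]
has probability at least $1-1/m$. On $\mathcal E$ we have $1/3\le c_j^2\le2/3$.

Apply Lemma~\ref{lem:reduction} to $Q=[q_1,\dots,q_m]$, and let $y_j=Ye_j$. The pair $(u_j^\top q_j,u_j^\top\hat u_j)$ converges to $(z^\top y_j,z^\top c_je_j)$, where $z=R^\top e_j$ is uniform on the sphere and independent of $(Y,C)$. In the limit, $q_j$ wins when $z^\top(y_j-c_je_j)$ and $z^\top(y_j+c_je_j)$ have the same sign, and loses when they have opposite signs. A uniformly random hyperplane separates two vectors at angle $\vartheta\in[0,\pi]$ with probability $\vartheta/\pi$. The conditional probability of a win, minus that of a loss, is therefore
\begin{equation}\label{eq:adv}
\frac2\pi\arcsin\alpha_j,\qquad
\alpha_j=\frac{\norm{y_j}^2-c_j^2}{\norm{y_j-c_je_j}\,\norm{y_j+c_je_j}} .
\end{equation}

(i) The count $N_\eps^+-N^-$ is upper semicontinuous in the angles. By \eqref{eq:adv} and the portmanteau theorem, it suffices to bound $\EE\sum_j(\alpha_j)_+$. The complement of $\mathcal E$ contributes at most one, so we work on $\mathcal E$.

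Change the signs of the $y_j$ so that $Y_{jj}\ge0$. Then $\norm{y_j+c_je_j}\ge c_j$. Put
\[
M=(Y-C)C,\qquad s_j=\norm{y_j-c_je_j},\qquad \eta_j=(\norm{y_j}^2-c_j^2)_+=(2M_{jj}+s_j^2)_+ .
\]
We have $\norm{Me_j}=c_js_j$ and $(\alpha_j)_+\le\eta_j/(c_js_j)$. Either $s_j^2\ge\eta_j/2$ or $\eta_j\le4M_{jj}$, and so
\begin{equation}\label{eq:split}
(\alpha_j)_+\le3\sqrt{\eta_j}+4(M_{jj})_+/\norm{Me_j}.
\end{equation}

For the first term, let $J=\{j:\eta_j>0\}$ and let $P$ project onto $\spn(y_j:j\in J)$. Since $\Delta\preceq I$ has rank $\rho$,
\[
\sum_{j\in J}\norm{y_j}^2\le\tr(PK)\le|J|\max_jc_j^2+\rho .
\]
On $\mathcal E$ this gives $\sum_j\eta_j\le\rho+1/3$. Hence $3\sum_j\sqrt{\eta_j}\le4\sqrt{m\rho}$ by the Cauchy--Schwarz inequality.

For the second term, the constraint $YY^\top\preceq K$ reads
\[
M+M^\top+(Y-C)(Y-C)^\top\preceq\Delta .
\]
Thus $w^\top Mw\le0$ whenever $w\perp\range\Delta=(I-C^2)\range B$. Lemma~\ref{lem:lev}(i) and (ii) give $\sum_j(M_{jj})_+/\norm{Me_j}\le6\lev(\range B)$. The subspace $\range B$ is uniform, so \eqref{eq:split} and Lemma~\ref{lem:lev}(iii) yield
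\[
\EE\sum_j(\alpha_j)_+\le1+(4+24\kappa)\sqrt{m\rho}.
\]

(ii) Let $\Gamma^{(j)}$ be $\Gamma$ with all entries outside its leading $j\times j$ block set to zero. Put $F=(I-\Gamma^{(j)})^{-1}-I\succeq\Gamma^{(j)}$ and $t=F_{jj}\ge\Gamma_{jj}$. The vectors $\Pi\hat u_i$ have limiting Gram matrix $I-\Gamma$, and $U^\top\Pi\hat U\Rightarrow RC$. So the $j$th Gram--Schmidt vector has
\[
y_j=C(e_j+Fe_j)/\sqrt{1+t}.
\]
Its $j$th entry is $c_j\sqrt{1+t}$, so $\norm{y_j}^2-c_j^2\ge c_j^2t$. Almost surely $B^\top e_j\ne0$, and then $t>0$. Thus $\alpha_j>0$ and there are no ties in the limit. The left side of (ii) is therefore $\sum_j\EE(2/\pi)\arcsin\alpha_j$.

On $\mathcal E$ we have $I-\Gamma=CK^{-1}C\succeq C^2\succeq I/3$. Hence $F\preceq2I$, and
\[
\norm{y_j-c_je_j}^2\le(\sqrt{1+t}-1)^2+\norm{Fe_j}^2-t^2\le\norm{Fe_j}^2\le2t .
\]
Since $\norm{y_j+c_je_j}\le2$, it follows that $\alpha_j\ge\sqrt t/9$. Also on $\mathcal E$, we have $(c_j^{-1}-c_j)^2\ge1/6$ and $I+B^\top(C^{-2}-2I)B\preceq2I$. The formula for $\Gamma$ then gives $t\ge\norm{B^\top e_j}^2/12$.

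The variable $\xi=\norm{B^\top e_j}$ is independent of $\mathcal E$ and distributed as $\norm{A^\top z}$ for a uniform unit vector $z$. It satisfies $\EE\xi^2=\norm A_F^2/m$ and $\EE\xi^4\le3(\EE\xi^2)^2$. H\"older's inequality gives $\EE\xi\ge\norm A_F/\sqrt{3m}$. As $\PP(\mathcal E)\ge1/2$, summing over $j$ gives the lower bound $\sqrt m\,\norm A_F/(54\pi)$.
\end{proof}

\section{Discussion}

With fewer informative references than components, a fixed sample cannot provide orthogonality, safety and improvement together. Any two are available. PCA is orthogonal and safe, the projected directions are safe and better, and their Gram--Schmidt orthonormalization is orthogonal and improves some directions. The last choice also has the same leading spans as the projected directions, so by Theorem~\ref{thm:projected} it safely improves every leading eigenspace.

Our lower bounds compare angles sample by sample, as Yoon and Jung do. They do not exclude an orthonormal estimator with a smaller expected loss than PCA. Theorem~\ref{thm:lower} holds for all eigenvalue gaps, but Theorem~\ref{thm:sqrt} is proved only for nearly equal spikes. We have not determined how the probability of harm decays as the gaps widen.

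\section*{Supporting Information}

\subsection*{Appendix S1: Proof of Lemma~\ref{lem:lev}}

The vectors $e_j-h_j$ below are, up to scale, the weights of the recursive residuals of \citet{Brown1975}. The numbers $\norm{h_j}^2$ are online leverage scores. Bounding their sum by a log-determinant is a standard device; see, for example, \citet{Cohen2016}.

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
(i) Order the coordinates so that $t_j=\norm{Me_j}$ is nondecreasing. Write $Me_j=t_jf_j$ with $\norm{f_j}=1$. The vector $w_j=e_j-h_j$ is supported on $\{1,\dots,j\}$, is orthogonal to $\cG$, and has norm at most one. For $i<j$, the vector $w_i$ is orthogonal to both $e_j$ and $h_j$. So the $w_j$ are mutually orthogonal, and
\begin{equation}\label{eq:bessel}
\sum_j(w_j^\top x)^2\le\norm x^2\qquad\text{for all }x\in\Real^m .
\end{equation}
By hypothesis,
\[
0\ge w_j^\top Mw_j=M_{jj}-h_j^\top Me_j-w_j^\top Mh_j .
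\]
Let $h_{ji}$ be the $i$th entry of $h_j$. It vanishes for $i>j$, and $t_i\le t_j$ for $i\le j$. Therefore
\[
(M_{jj})_+/t_j\le\norm{h_j}+\sum_{i\le j}|h_{ji}|\,|w_j^\top f_i| .
\]
Sum over $j$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, the double sum is at most $\sum_i(\sum_{j\ge i}h_{ji}^2)^{1/2}$. For $j>i$, we have $h_{ji}=-w_j^\top e_i=-w_j^\top h_i$. A second use of \eqref{eq:bessel} gives
\[
\sum_{j\ge i}h_{ji}^2\le h_{ii}^2+\norm{h_i}^2\le2\norm{h_i}^2 .
\]
The total is at most $(1+\sqrt2)\sum_j\norm{h_j}\le3\lev(\cG)$.

(ii) For any ordering, $h_j$ is the shortest vector $h$ supported on $\{1,\dots,j\}$ with $e_j-h\perp\cG$. The vector $\beta_j\diag(\beta)^{-1}h_j$ satisfies these constraints for $\diag(\beta)\cG$, and the claim follows.

(iii) Represent $\cG$ as the range of an $m\times\rho$ standard Gaussian matrix with rows $g_j^\top$, and put $S_J=\sum_{j\in J}g_jg_j^\top$. For any ordering and any $j>\rho$,
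\[
\norm{h_j}^2=g_j^\top S_{\{1,\dots,j\}}^{-1}g_j
=1-\frac{\det S_{\{1,\dots,j-1\}}}{\det S_{\{1,\dots,j\}}}
\le\log\frac{\det S_{\{1,\dots,j\}}}{\det S_{\{1,\dots,j-1\}}} .
\]
Let $2\rho\le a<m$ and $b=\min(2a,m)$. Then, simultaneously for all orderings,
\begin{equation}\label{eq:block}
\sum_{a<j\le b}\norm{h_j}^2\le\max_{|J|=b}\log\det(S_J/a)+\max_{|J|=a}\{-\log\det(S_J/a)\}.
\end{equation}
By the Bartlett decomposition, $\det S_J$ is distributed as a product of $\rho$ independent $\chi^2_\nu$ variables, with $\nu=|J|,\dots,|J|-\rho+1$. All these degrees of freedom lie in $[a/2,2a]$.

We claim that, for $s=a/8$ and such $\nu$,
\[
\EE(\chi^2_\nu/a)^{\pm s}\le e^a .
\]
The positive moment is at most $\EE e^{\chi^2_\nu/8}\le(4/3)^a$. The negative moment is $(a/2)^s$ times the ratio of the gamma function at $x$ and at $x+s$, where $x=\nu/2-s\ge a/8\ge1/4$. The digamma function satisfies $\psi(x)\ge\log x-1/x$. By log-convexity, the negative moment is therefore at most $(a/2)^se^{-s\psi(x)}\le(4e^4)^s\le e^a$, as claimed.

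Each maximum in \eqref{eq:block} runs over at most $(em/a)^{2a}$ sets. Using $\EE\max_J\zeta_J\le s^{-1}\log\sum_J\EE e^{s\zeta_J}$, we see that each has expectation at most $16\log(em/a)+8\rho$. The Cauchy--Schwarz and Jensen inequalities now give
\[
\EE\max_{\text{orderings}}\sum_{a<j\le b}\norm{h_j}\le\{48\,a\rho\log(em/a)\}^{1/2}.
\]
The first $\min(2\rho,m)$ indices contribute at most $\sqrt{2m\rho}$, because $\norm{h_j}\le1$. Summing over those $a=2\rho,4\rho,\dots$ that are less than $m$, we obtain
\[
\EE\lev(\cG)\le\sqrt{m\rho}\,\Big\{\sqrt2+\sqrt{48}\sum_{i\ge0}2^{-i/2}\sqrt{i+2}\Big\}.\qedhere
\]
\end{proof}

\end{document}
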